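# On the Universality of the Pre-Kernel beyond Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Maschler, Peleg and Shapley, the pre-kernel of a convex game is a single point. We prove a strong converse. For every non-convex game $u$ and every non-empty compact polyhedron $P$ there is a convex game $w$, on a larger player set, such that the kernel and the pre-kernel of $u+w$ coincide and are homeomorphic to $P$. For each fixed rational non-convex $u$, it is coNP-complete to decide whether the pre-kernel of $u+w$ is a single point. We then determine exactly which sets, and which correspondences along affine families of games, arise as coordinate projections of the pre-kernel. Finally, we obtain a dichotomy for convex cones of games that contain the convex games and are closed under renaming players and adding null players. Such a cone either consists of the convex games alone, or reproduces the pre-kernel of every TU game. The average-convex games fall under the second alternative, which settles a question raised by Meinhardt (2015).

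## 1 Introduction

Maschler et al. (1972) proved that the kernel of a convex game contains only the nucleolus. Few other classes are known to share this property. Among them are the three-person games, the veto-rich games (Arin and Feltkamp 1997) and the zero-monotonic almost-convex games (Getán et al. 2012); Meinhardt (2025) gives a recent account. The property matters for computation, since it turns every method for finding a pre-kernel point, such as that of Faigle et al. (2001), into a method for finding the pre-nucleolus.

Meinhardt (2015) studied variations of a game that keep its pre-kernel a single point. He reported some evidence that the pre-kernel is single-valued on the average-convex games, and he proposed to search for further classes by enlarging the cone of convex games from its boundary. This raises two questions. How far can the cone be enlarged? And what does the pre-kernel look like once uniqueness is lost?

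On the second question, it is known that the kernel is a finite union of polytopes, and Maschler and Peleg (1966) found its largest possible dimension. It may be disconnected (Kopelowitz 1967, Stearns 1968), and it is upper but not lower hemi-continuous (cf. Peleg and Sudhölter 2007, Chap. 9). We know of no earlier description of the sets that can occur.

We answer both questions when the number of players is allowed to grow. A single copy of any non-convex game, added to a suitable convex game, produces a kernel of any prescribed polyhedral topological type (Theorem 4.1). Hence a game is convex if, and only if, its sum with every convex game has a single pre-kernel point (Corollary 4.1). The same construction shows that single-valuedness is coNP-complete (Theorem 4.2). Unlike the hardness of kernel membership proved by Greco et al. (2011), this holds for games whose maximum surpluses are computable in polynomial time.

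Next, we show that a polyhedral graph and a continuous piecewise affine selection are the only restrictions on the pre-kernel correspondence (Theorem 5.1). Every correspondence with these two properties already occurs in each proper enlargement of the cone of convex games that respects renaming and null players (Theorem 6.1). In particular, it occurs among the average-convex games.

These results are cooperative counterparts of the universality theorems for Nash equilibria of Datta (2003), Lehrer et al. (2011) and Vigeral and Viossat (2016), although the constructions are different. We borrow three ideas. Auxiliary players are eliminated through the reduced game of Davis and Maschler (1965). A single violated convexity inequality is used as a gadget, as in the theory of valued constraints (Cohen et al. 2006). The lattice of coalitions of maximum excess is used as in Maschler et al. (1972). No result of Meinhardt (2015) is needed in the proofs.

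Section 2 fixes the notation, and Section 3 provides three reductions. Section 4 proves the converse to the theorem of Maschler, Peleg and Shapley. Section 5 characterizes the pre-kernel correspondences, and Section 6 treats classes of games. Section 7 states what remains open.

## 2 Some Preliminaries

Let $N$ be a finite set with $|N|\ge2$. A **game** is a set function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. A coalition is **proper** if it differs from $\emptyset$ and $N$. We write $S+i$ for $S\cup\{i\}$, $x(S)$ for $\sum_{i\in S}x_i$, and $\operatorname{osc}f$ for $\max f-\min f$. A set function $f$ is **supermodular** if

$$f(S+i)+f(S+j)\le f(S)+f(S+i+j)\qquad\text{for all } S \text{ and distinct } i,j\notin S. \tag{2.1}$$

Equivalently, $f(S)+f(T)\le f(S\cap T)+f(S\cup T)$ for all $S,T$. A supermodular game is called **convex**. A game $u$ on $U$ is regarded as a game on any larger player set through $S\mapsto u(S\cap U)$, that is, by **adding null players**. This preserves convexity, and it defines sums of games on different player sets.

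For a set function $f$ and $x\in\mathbb R^N$, the **excess** of $S$ is $f(S)-x(S)$. The **maximum surplus** of $i$ over $j$ is

$$s^f_{ij}(x):=\max\{f(S)-x(S)\mid i\in S,\ j\notin S\}.$$

The **pre-kernel** of a game $v$ is

$$\mathcal{P}r\mathcal K(v):=\{x\mid x(N)=v(N),\ s^v_{ij}(x)=s^v_{ji}(x)\text{ for all } i\ne j\}.$$

Adding an additive game translates the pre-kernel, so we impose no sign condition on $v(N)$. For a set function $f$ we define $\mathcal{P}r\mathcal K_0(f)$ in the same way, but with the condition $x(N)=0$. This set depends only on the values of $f$ at proper coalitions. Moreover, $\mathcal{P}r\mathcal K_0(\gamma+\varepsilon f)=\varepsilon\,\mathcal{P}r\mathcal K_0(f)$ for constants $\gamma\in\mathbb R$ and $\varepsilon>0$.

We use the following published facts.

* The pre-kernel of a convex game is a single point, and the kernel of a superadditive game equals its pre-kernel (Maschler et al. 1972).
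* The pre-nucleolus belongs to the pre-kernel and is a continuous, piecewise linear function of the game (Schmeidler 1969, Kohlberg 1971; cf. Peleg and Sudhölter 2007).
* A rational supermodular function given by an evaluation oracle can be maximized in polynomial time (Grötschel et al. 1981).

**Lemma 2.1.** *If $x_i-x_j>\operatorname{osc}f$, then $s^f_{ij}(x)<s^f_{ji}(x)$.*

*Proof.* In a coalition attaining $s^f_{ij}(x)$, replace $i$ by $j$. The excess increases by at least $x_i-x_j-\operatorname{osc}f$. ∎

## 3 Three Reductions of the Pre-Kernel

We first show that a suitable convex summand fixes the payoffs of auxiliary players at zero. For a game $V$ on a disjoint union $N\cup H$, put

$$V^N(S):=\max_{Q\subseteq H}V(S\cup Q)\qquad(S\subseteq N).$$

**Lemma 3.1 (Auxiliary Players).** *Let $V$ be a game on $M=N\cup H$, where $H\neq\emptyset$. There is a convex game $c$ on $M$ such that $V+c$ is superadditive and*

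$$\mathcal{P}r\mathcal K(V+c)=\mathcal{P}r\mathcal K_0(V^N)\times\{0\}.$$

*If $V$ depends affinely on a parameter ranging over a polytope, then $c$ can be chosen to do so as well.*

*Proof.* Choose $D>\operatorname{osc}V$ and $K>(2|M|+3)D$. Let $V'$ equal $K$ at the coalitions $\{h\}$ and $M\setminus\{h\}$ for $h\in H$, and let it equal $V$ elsewhere. If $x(M)=0$, then for $i,j\in N$ and $h\in H$ we have

$$s^{V'}_{ij}=s^V_{ij},\qquad s^{V'}_{hi}=\max\{K-x_h,\ s^V_{hi}\},\qquad s^{V'}_{ih}=\max\{K+x_h,\ s^V_{ih}\}. \tag{3.1}$$

Let $x\in\mathcal{P}r\mathcal K_0(V')$. Lemma 2.1 and (3.1) give

$$|x_i-x_j|\le D,\qquad x_h>0\Rightarrow x_h\le x_i+D,\qquad x_h<0\Rightarrow x_h\ge x_i-D.$$

If $x_i>D$ for some $i\in N$, then all coordinates are non-negative, which contradicts $x(M)=0$. The case $x_i<-D$ is symmetric. Thus $|x_i|\le D$ and $|x_h|\le2D$, and all excesses in $V$ are smaller than $K-2D$. Now (3.1) yields $K-x_h=K+x_h$, so that $x_H=0$. When $x_H=0$, we have $s^V_{ij}(x)=s^{V^N}_{ij}(x_N)$. Hence $x_N\in\mathcal{P}r\mathcal K_0(V^N)$.

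Conversely, let $x_N\in\mathcal{P}r\mathcal K_0(V^N)$ and $x_H=0$. Then $|x_i|\le D$ by Lemma 2.1, and every surplus in $V'$ that involves a player of $H$ equals $K$. Therefore $\mathcal{P}r\mathcal K_0(V')=\mathcal{P}r\mathcal K_0(V^N)\times\{0\}$.

Put $K':=2K+3D$, and define

$$c(\emptyset):=0,\qquad c(M):=-V(M),\qquad c(S):=V'(S)-V(S)-K'\quad(S\text{ proper}).$$

Then $\mathcal{P}r\mathcal K(V+c)=\mathcal{P}r\mathcal K_0(V')$. On proper coalitions we have $-K'\le c\le K+D-K'$, and $c(S)=-K'$ whenever $2\le|S|\le|M|-2$.

We check (2.1) for $c$. If both sets on the right are proper, then the left side equals $-2K'$ and the inequality holds. Otherwise exactly one of them is proper, because $|M|\ge3$. The right side is then at least $-D-K'=2(K+D-K')$, which again suffices. So $c$ is convex.

For disjoint non-empty $S,T$ we have

$$(V+c)(S)+(V+c)(T)\le2K-2K'\le-D-K'\le(V+c)(S\cup T).$$

Finally, for an affine family choose $D$ and $K$ independently of the parameter. ∎

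The next lemma turns one violated convexity inequality into a switch between two supermodular functions.

**Lemma 3.2 (Switch).** *Let $u$ be a non-convex game on $U$, and let $f_1,f_2$ be supermodular functions on a set $N$ disjoint from $U$. There are a convex game $w$ on $N\cup U$ and constants $\gamma\in\mathbb R$, $\varepsilon>0$ such that*

$$(u+w)^N=\gamma+\varepsilon\max\{f_1,f_2\}.$$

*Proof.* Choose $A\subseteq U$ and distinct $p,q\in U\setminus A$ with

$$2\delta:=u(A+p)+u(A+q)-u(A)-u(A+p+q)>0.$$

Define an additive game $a$ on $U$ as follows. Let

$$a_p-a_q=u(A+q)-u(A+p),\qquad a_p+a_q=u(A)-u(A+p+q).$$

Give the players in $A$ large positive weights, and the remaining players large negative weights. Then $u+a$ has a common value $\gamma$ at $A+p$ and $A+q$, and it is at most $\gamma-\delta$ at every other subset of $U$.

Choose $C\ge\max\{\operatorname{osc}f_1,\operatorname{osc}f_2\}$ and $C'\ge\max(f_1+f_2)$. For $S\subseteq N$ put

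$$F(S):=-C|S|,\quad F(S+p):=f_1(S),\quad F(S+q):=f_2(S),\quad F(S+p+q):=C|S|+C'.$$

Inequality (2.1) holds for two players of $N$, because all four functions of $S$ are supermodular. It holds for one player of $N$ and one of $p,q$ by the choice of $C$. It holds for $p,q$ by the choice of $C'$. Thus $F$ is a convex game.

Take $\varepsilon>0$ with $\varepsilon\operatorname{osc}F<\delta$, and let $w:=a+\varepsilon F$. For each $S\subseteq N$, the maximum of $(u+w)(S\cup Q)$ over $Q\subseteq U$ is attained at $A+p$ or $A+q$. This gives the formula. ∎

For the third reduction, let $N$ consist of disjoint **pairs** $\{a_k,b_k\}$, $k\in I$. For $\xi\in\mathbb R^I$, let $x^\xi$ be the payoff vector that gives $-\xi_k$ to $a_k$ and $\xi_k$ to $b_k$. Put

$$\Pi(f):=\{\xi\in\mathbb R^I\mid s^f_{a_kb_k}(x^\xi)=s^f_{b_ka_k}(x^\xi)\text{ for all }k\in I\}.$$

Let $f^K$ equal $K$ on all unions of pairs, and let it equal $f$ elsewhere.

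**Lemma 3.3 (Pairs).** *If $D\ge\operatorname{osc}f$ and $K>\max f+6|N|D$, then*

$$\mathcal{P}r\mathcal K_0(f^K)=\{x^\xi\mid\xi\in\Pi(f)\}.$$

*Moreover, $f^K=\max\{f,g\}$ for a supermodular function $g$.*

*Proof.* Within a pair, the surpluses in $f^K$ and $f$ agree. For players $i,j$ in different pairs $B,B'$, we have $s^{f^K}_{ij}=\max\{s^f_{ij},r_{ij}\}$. Here $r_{ij}$ is the maximum of $K-x(S)$ over the unions of pairs that contain $B$ but not $B'$. Note that

$$r_{ij}-r_{ji}=x(B')-x(B).$$

Let $x\in\mathcal{P}r\mathcal K_0(f^K)$. By Lemma 2.1, the payoffs within a pair differ by at most $D$. If $x(B)-x(B')>4D$, then $x_i-x_j>D$. This gives both $s^f_{ij}<s^f_{ji}$ and $r_{ij}<r_{ji}$, a contradiction. As $x(N)=0$, it follows that $|x(B)|\le4D$ for every pair, and that $\|x\|_\infty\le3D$. By the choice of $K$, all surpluses between different pairs are given by $r$. Hence all the numbers $x(B)$ are equal, and therefore zero. Thus $x=x^\xi$ with $\xi\in\Pi(f)$.

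Conversely, if $\xi\in\Pi(f)$, then $\|x^\xi\|_\infty\le D$ by Lemma 2.1. All surpluses between different pairs then equal $K$.

For the last assertion, let $g(S)$ be $K$ minus $(K-\min f)$ times the number of pairs split by $S$. ∎

We shall describe the sets $\Pi(f)$ in the following terms. A **system** is a finite family of affine functions on $\mathbb R^I$, called **forms**, in which every variable occurs both with a positive and with a negative coefficient. Let $F_k^+(\xi)$ be the largest value of a form in which $\xi_k$ occurs positively, and define $F_k^-(\xi)$ likewise. We call $\xi$ an **equilibrium** if $F_k^+(\xi)=F_k^-(\xi)$ for all $k$.

The **level** $\tau(\xi)$ is the largest value of any form, and the forms attaining it are **tight**. If every variable occurs with both signs in tight forms, then $\xi$ is an equilibrium. In the other direction we have the following rule.

> **(T)** At an equilibrium, a variable that occurs in a tight form occurs with the opposite sign in another tight form.

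## 4 The Loss of Uniqueness beyond Convexity

Consider a finite tree in which the players $a_k,b_k$ are distinct leaves. Each edge gives two opposite arcs. Send the amount $\xi_k$ from the **source** $a_k$ to the **sink** $b_k$, and let $\varphi_e(\xi)$ be the resulting net flow along the arc $e$. The coefficient of $\xi_k$ in $\varphi_e$ is $+1$ on the directed path from $a_k$ to $b_k$, it is $-1$ on the reverse path, and it is $0$ elsewhere.

A **tree system** is obtained by marking some arcs $e$ with constants $c_e\le0$ and taking the forms $\varphi_e+c_e$. We require the polyhedron $\{\tau\le1\}$, which contains the origin, to be bounded. Equivalently, the linear parts of the forms are simultaneously non-positive only at the origin. This implies that every variable occurs with both signs.

**Proposition 4.1.** *Let $E$ be the set of equilibria of level at most $1$ of a tree system with player set $N$. Let $u$ be a non-convex game on a set $U$ disjoint from $N$. There are a convex game $w$ on $N\cup U$ and $\varepsilon>0$ such that $u+w$ is superadditive and*

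$$\mathcal{P}r\mathcal K(u+w)=\{\varepsilon x^\xi\mid\xi\in E\}\times\{0\}.$$

*Proof.* Give a marked arc the capacity $\kappa_e:=1-c_e$, and an unmarked arc the capacity $\kappa_e:=R$. Choose $R>0$ so large that, on $\{\tau\le1\}$, the value $\varphi_e-\kappa_e$ is smaller for every unmarked arc than for every marked arc. Let $\operatorname{out}(X)$ denote the set of arcs leaving a vertex set $X$, and define

$$f(S):=-\min\{\kappa(\operatorname{out}(X))\mid X\cap N=S\}\le0.$$

Cut capacities are submodular. Taking the union and the intersection of two minimizing sets therefore shows that $f$ is supermodular. Since $-x^\xi(X\cap N)$ is the net flow out of $X$, we have

$$f(S)-x^\xi(S)=\max_{X\cap N=S}\ \sum_{e\in\operatorname{out}(X)}(\varphi_e(\xi)-\kappa_e). \tag{4.1}$$

We claim that $\Pi(f)=E$.

Let $\xi\in\Pi(f)$. The subsets of $N$ that maximize (4.1) are closed under intersection, so there is a smallest one, $S_0$. If $S_0$ contained exactly one member of a pair, then this member would have a strictly larger surplus than its partner. Thus $S_0$ is a union of pairs, possibly empty, and its excess is $f(S_0)\le0$. In a tree, every single arc is a set $\operatorname{out}(X)$. Hence $\varphi_e(\xi)\le\kappa_e$ for all $e$, and so $\tau(\xi)\le1$.

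Now let $\xi$ be any point with $\tau(\xi)\le1$. All summands in (4.1) are non-positive. If $X$ contains $a_k$ but not $b_k$, then $\operatorname{out}(X)$ contains an arc of the directed path from $a_k$ to $b_k$. Each arc of that path is by itself such a cut. By the choice of $R$, it follows that

$$s^f_{a_kb_k}(x^\xi)=F^+_k(\xi)-1,\qquad s^f_{b_ka_k}(x^\xi)=F^-_k(\xi)-1.$$

This proves the claim.

By Lemma 3.3, $\{x^\xi\mid\xi\in E\}=\mathcal{P}r\mathcal K_0(\max\{f,g\})$ with $g$ supermodular. Apply Lemma 3.2 to $f$ and $g$, and then Lemma 3.1 with $H=U$. The sum of the two convex games so obtained is the required $w$. ∎

**Remark 4.1 (Halving a Form).** Let $\ell$ be the form of an arc $(p,q)$ whose reverse is unmarked. Introduce a variable $\eta$, with its source $a$ attached to $q$ and its sink attached to $p$. Mark the arc $(a,q)$ with the constant $0$. This replaces $\ell$ by the two forms $\ell-\eta$ and $\eta$, and changes no other form.

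The result is again a tree system. Indeed, if all its linear parts are non-positive, then so is that of $\ell$, whence $\xi=0$ and $\eta=0$. The equilibrium condition for $\eta$ says that both new forms equal $\ell/2$. Up to an affine bijection of the equilibria that preserves levels, we may therefore replace $\ell$ by $\ell/2$.

Next we encode logical conditions in a tree. For a point $(\tau,y)\in\mathbb R\times\mathbb R^d$, consider the conditions

$$i^+:\ y_i=3\tau,\qquad\quad i^-:\ y_i=-3\tau,\qquad\quad *:\ \tau=1.$$

A **clause** is a set of such conditions that does not contain both $i^+$ and $i^-$ for any $i$. It **holds** if at least one of its members is true. For a finite list $\mathcal C$ of clauses, define

$$Z(\mathcal C):=\{0\}\cup\{(\tau,y)\mid 0<\tau\le1,\ \|y\|_\infty\le3\tau,\text{ and all clauses of }\mathcal C\text{ hold}\}.$$

**Proposition 4.2.** *Suppose that some clause of $\mathcal C$ does not contain $*$. Then one can construct in polynomial time a tree system whose set of equilibria of level at most $1$ is affinely isomorphic to $Z(\mathcal C)$.*

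*Proof.* **1. Preparing the list.** Add a coordinate $n:=d+1$, and count $*$ as a positive occurrence of $n$. Add the clauses $\{n^+,i^+\}$ and $\{n^+,i^-\}$ for all $i\le d$. Arrange all clauses in a cycle, and insert $\{n^+\}$ between any two neighbours. Finally, take an original clause $C$ without $*$, and insert $C\cup\{n^-\}$ immediately before $C$.

The only effect on $Z(\mathcal C)$ is to append the coordinate $y_n=3\tau$. The new list $(C_s)_{s\in\mathbb Z/m\mathbb Z}$ has three properties:

(i) Each coordinate occurs at most once in each clause.

(ii) All conditions $i^+$ and $i^-$ with $1\le i\le n$ occur.

(iii) No coordinate occurs negatively in $C_s$ and positively in $C_{s+1}$.

**2. The system.** The variables are $z_s$ and $y^i_s$, for $s\in\mathbb Z/m\mathbb Z$ and $1\le i\le n$. Put

$$g^0_s:=z_s,\qquad g^i_s:=g^{i-1}_s+y^i_s-y^i_{s-1}.$$

Summing over the cycle gives

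$$\sum_sg^i_s=\sum_sz_s\qquad(0\le i\le n). \tag{4.2}$$

The forms are arranged in layers. Layer $0$ consists of the forms $z_s$ and $-z_s$. Layer $i\ge1$ consists of the forms $g^i_s$ and of the following **clause forms**:

$$\begin{cases}\tfrac12\,(y^i_{s-1}-g^{i-1}_s)&\text{if } i^+\in C_s,\\[2pt] \tfrac12\,(-y^i_s-g^{i-1}_s)&\text{if } i^-\in C_s,\\[2pt] y^n_{s-1}-g^{n-1}_s-1&\text{if } i=n\text{ and } *\in C_s.\end{cases} \tag{4.3}$$

We call the second kind negative, and the other two positive.

To realize these forms, join $m$ paths, called legs, at a common top vertex. Each leg has edges $0,\dots,2n$, numbered from the bottom. The players are attached as new leaves. The source of $z_s$ is attached to the bottom of leg $s$, and its sink to the top vertex. The source of $y^i_s$ and the sink of $y^i_{s-1}$ are attached to opposite ends of edge $2i-1$ of leg $s$. The sink takes the lower end if $i$ occurs positively in $C_s$, and the upper end otherwise.

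The upward flow on an edge is the net supply below it. Thus edge $2i$ of leg $s$ carries the upward flow $g^i_s$. Edge $2i-1$ carries the downward flow $y^i_{s-1}-g^{i-1}_s$ in the first case, and $-y^i_s-g^{i-1}_s$ in the second. Apart from the factors $\frac12$, all our forms therefore belong to distinct arcs of a tree. These factors are supplied by Remark 4.1.

**3. The origin.** Suppose that all forms without a constant term are non-positive. Layer $0$ gives $z=0$. By (4.2), all $g^i_s$ vanish, so $y^i_s$ does not depend on $s$. By (ii) and (4.3), it is zero.

This verifies the boundedness required of a tree system, with or without the factors $\frac12$. It also shows that the origin is the only point of level at most $0$. The origin is an equilibrium, because all the forms $\pm z_s$ and $g^i_s$ are tight there.

**4. At an equilibrium of level $\tau>0$, all forms $g^i_s$ are tight.** Let $i$ be the highest layer that contains a tight form. If $i=0$, then (T) makes both $z_s$ and $-z_s$ tight for some $s$, contradicting $\tau>0$. So $i\ge1$. The variable $y^i_s$ does not occur in lower layers. Hence (T) gives, within layer $i$ and for every $s$,

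$$\begin{gathered}g^i_s\text{ or a positive clause form of leg } s+1\text{ is tight}\\ \iff\quad g^i_{s+1}\text{ or a negative clause form of leg } s\text{ is tight.}\end{gathered} \tag{4.4}$$

If no $g^i_s$ were tight, then some clause form of layer $i$ would be tight, and (4.4) would contradict (iii).

Suppose that some, but not all, of the forms $g^i_s$ are tight. Take a maximal cyclic interval $a,\dots,b$ of tight ones, and let $r$ be its number of elements. By (4.4), layer $i$ has a tight positive clause form on leg $a$ and a tight negative clause form on leg $b$. By (i) we have $a\ne b$, so $r\ge2$. Since $\tau>0$, both $y^i_{a-1}-g^{i-1}_a$ and $-y^i_b-g^{i-1}_b$ are positive. Telescoping gives

$$r\tau<(y^i_{a-1}-g^{i-1}_a)+\sum_{s=a}^bg^i_s+(-y^i_b-g^{i-1}_b)=\sum_{a<s<b}g^{i-1}_s\le(r-2)\tau,$$

where the last sum runs over the $r-2$ interior elements of the interval. This is impossible. Thus $g^i_s=\tau$ for all $s$. By (4.2), the $m$ forms $g^j_s$ of any layer $j$ sum to $m\tau$, and so they are all tight.

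**5. The equilibria of level $\tau\in(0,1]$.** By Step 4, such an equilibrium satisfies $z_s=\tau$ and $y^i_s=y_i$ for all $s$, with some $y\in\mathbb R^n$. Consider any point of this kind. Every $g^i_s$ equals $\tau$, and the clause forms take the values

$$\tfrac12(y_i-\tau),\qquad\tfrac12(-y_i-\tau),\qquad y_n-\tau-1.$$

By (ii), the forms of the first two kinds are all at most $\tau$ exactly when $\|y\|_\infty\le3\tau$. In that case the third value is at most $2\tau-1\le\tau$, so the level is indeed $\tau$.

Each $y^i_s$ then occurs with both signs in the tight forms $g^i_s$ and $g^i_{s+1}$. The variable $z_s$ occurs positively in a tight form. It occurs negatively precisely in $-z_s$, which is not tight, and in the clause forms of leg $s$. Hence the point is an equilibrium if, and only if, every leg has a tight clause form.

The form belonging to $i^\pm$ is tight exactly when $i^\pm$ is true. The clause $\{n^+\}$ thus forces $y_n=3\tau$. Given this, the form belonging to $*$ is tight exactly when $\tau=1$. So the equilibria of level at most $1$ correspond linearly to the points of $Z(\mathcal C)$. ∎

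We can now prove the main result. A compact polyhedron is the underlying space of a finite simplicial complex. It need not be convex or connected.

**Theorem 4.1.** *Let $u$ be any non-convex game, and let $P$ be any non-empty compact polyhedron. There is a convex game $w$, on a larger player set, such that $u+w$ is superadditive and its pre-kernel, which is also its kernel, is homeomorphic to $P$.*

*Proof.* Triangulate $P$ by a simplicial complex $\Sigma$ whose vertices lie in $\{0,\dots,d\}$, where $d\ge1$ and $\{0\}\in\Sigma$. We count $\emptyset$ as a face. Take the following clauses, where $\sigma$ ranges over the non-empty subsets of $\{1,\dots,d\}$:

* the clause $\{1^+,\dots,d^+\}$;
* the clause $\{i^-\mid i\in\sigma\}$, whenever $\sigma\notin\Sigma$;
* the clause $\{i^-\mid i\in\sigma\}\cup\{*\}$, whenever $\sigma\cup\{0\}\notin\Sigma$.

By Propositions 4.1 and 4.2, it suffices to show that $Z(\mathcal C)$ is homeomorphic to $P$.

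Put $r_i:=(y_i+3\tau)/6\in[0,\tau]$. Then $i^+$ means $r_i=\tau$, and $i^-$ means $r_i=0$. The first clause says that $\tau=\|r\|_\infty$. Hence $(\tau,y)\mapsto r$ is a homeomorphism of $Z(\mathcal C)$ onto

$$\{r\in[0,1]^d\mid\operatorname{supp}r\in\Sigma,\text{ and }\operatorname{supp}r\cup\{0\}\in\Sigma\text{ if }\|r\|_\infty<1\}. \tag{4.5}$$

The radial map $r\mapsto(\|r\|_\infty/\|r\|_1)\,r$, with $0\mapsto0$, is a homeomorphism of the cube onto the simplex $\operatorname{conv}\{0,e_1,\dots,e_d\}$. It preserves supports, and the image of $r$ has barycentric coordinate $1-\|r\|_\infty$ at the vertex $0$. It therefore maps (4.5) onto the subcomplex $\Sigma$ of this simplex. ∎

For instance, let $u$ be the negative of a two-person unanimity game. Then $u+w$ satisfies (2.1) for every pair of players except one. Its kernel may nevertheless be a sphere, a Klein bottle, or a finite set of any prescribed positive size.

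To destroy uniqueness alone, very few new players are needed.

**Corollary 4.1.** *A game $u$ on $U$ is convex if, and only if, $\mathcal{P}r\mathcal K(u+w)$ is a single point for every convex game $w$ on $U$ and four additional players.*

*Proof.* If $u$ is convex, then so is $u+w$. For the converse, take an edge $pq$, attach $a_1,a_2$ to $p$, and attach $b_1,b_2$ to $q$. Mark both arcs of $pq$ with $0$, and both arcs of $a_1p$ with $-1$. The resulting tree system has the forms $\pm(\xi_1+\xi_2)$ and $\pm\xi_1-1$. Every point $(t,-t)$ with $|t|\le1$ is an equilibrium of level $0$. Apply Proposition 4.1. ∎

Some additional players are necessary, since every three-person game has a single pre-kernel point.

**Theorem 4.2.** *Fix a non-convex game $u$ with rational values. Given a Boolean circuit that computes a rational game $w$, promised to be convex, it is coNP-complete to decide whether $\mathcal{P}r\mathcal K(u+w)$ is a single point.*

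*Proof.* Fix a maximizing coalition for each ordered pair of players. The pre-kernel points with these maximizers form a polytope, whose inequalities have coefficients $0,\pm1$ and right sides of polynomial size. The pre-kernel is the union of these polytopes. If it has two points, then it has two points of polynomial size, namely two distinct vertices. Membership can be tested in polynomial time, because $u+w$ becomes supermodular once the intersection of the coalition with the fixed set $U$ is prescribed. So the problem lies in coNP.

For hardness, take a non-empty formula in conjunctive normal form without tautological clauses. Read its literals as conditions $i^+$ and $i^-$. A satisfying assignment gives a point of $Z(\mathcal C)$ with $\tau=1$. Conversely, a point with $\tau>0$ gives a satisfying assignment, in which variable $i$ is true exactly when $y_i=3\tau$. Thus $Z(\mathcal C)=\{0\}$ if, and only if, the formula is unsatisfiable.

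Propositions 4.1 and 4.2 produce the corresponding game $w$ in polynomial time. Indeed, $R$ is found by linear programming, and the total capacity bounds $\operatorname{osc}f$. All constants of Section 3 follow from this bound by a fixed number of arithmetic operations. Evaluating $w$ then requires only a minimum cut computation. ∎

## 5 On the Shape and the Continuity of the Pre-Kernel

We now pass from topological types to exact shapes, and we allow the game to vary. Let $\Theta$ be a non-empty polytope. An **affine family** is a family of games $(v_\theta)_{\theta\in\Theta}$ on a fixed player set whose values are affine in $\theta$.

**Definition 5.1.** A correspondence $\Gamma:\Theta\twoheadrightarrow\mathbb R^d$ is **admissible** if it has the following two properties.

1. Its graph is a finite union of polytopes, each given by inequalities $h(\theta,t)\le0$, where $h$ is affine and has integer coefficients in $t$.
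2. It has a continuous, piecewise affine selection $\nu$.

**Theorem 5.1.** *(a) For every affine family with at least $d$ players, the projection of $\mathcal{P}r\mathcal K(v_\theta)$ to the first $d$ coordinates is an admissible correspondence.*

*(b) For every admissible $\Gamma$, there are an affine family $(v_\theta)$ and a linear map $\Lambda$ such that*

$$\mathcal{P}r\mathcal K(v_\theta)=\{(t,\Lambda t)\mid t\in\Gamma(\theta)\}\qquad\text{for all }\theta\in\Theta.$$

*Proof.* (a) The graph of the pre-kernel over $\Theta$ is bounded, by Lemma 2.1 and efficiency. Fixing a maximizing coalition for each ordered pair of players divides it into finitely many polytopes, whose inequalities have integer coefficients in $x$. Fourier–Motzkin elimination of payoff coordinates preserves this property. The pre-nucleolus supplies the selection.

(b) **1. A convex function adapted to $\Gamma$.** Let $h_1,\dots,h_J$ be all the affine functions used to describe the graph. Write $\nu_k=p_k-q_k$, where $p_k$ and $q_k$ are maxima of finitely many affine functions of $\theta$. For $q_k$ one may take a large multiple of the sum of the distances to the hyperplanes that bound the pieces of $\nu_k$. Choose an integer $B$ larger than the sum of the absolute values of all $t$-coefficients of all $h_j$. Define

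$$\Phi(\theta,t):=\sum_j|h_j(\theta,t)|+B\sum_k\max\{t_k+2q_k(\theta),\ -t_k+2p_k(\theta)\}.$$

This function is bounded below on $\Theta\times\mathbb R^d$.

An **index** $\alpha$ consists of numbers $\epsilon_j\in\{-1,0,1\}$, signs $\sigma_k\in\{-1,1\}$, and affine functions $\pi_k$. Here $\pi_k$ is one of the functions defining $q_k$ if $\sigma_k=1$, and one of those defining $p_k$ otherwise. Put

$$\ell_\alpha:=\sum_j\epsilon_jh_j+B\sum_k(\sigma_kt_k+2\pi_k),$$

so that $\Phi=\max_\alpha\ell_\alpha$. Call $\alpha$ **active** at $(\theta,t)$ if $\ell_\alpha=\Phi$ there. The coefficient of $t_k$ in $\ell_\alpha$ is a non-zero integer of sign $\sigma_k$, and

$$\alpha\text{ active at }(\theta,t)\quad\Longrightarrow\quad\sigma_k\,(t_k-\nu_k(\theta))\ge0\ \text{ for all }k. \tag{5.1}$$

Call $\alpha$ **inner** if all points of $\Theta\times\mathbb R^d$ at which it is active lie in the graph of $\Gamma$. At each point of the graph some inner index is active. To see this, take an active index with $\epsilon_j=\operatorname{sign}h_j$ at that point. Wherever this index is active we have $\epsilon_jh_j=|h_j|$. Hence every inequality $h_j\le0$ that holds at the given point holds there too.

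**2. A system with the prescribed equilibria.** For a sufficiently large integer $L$ we can write

$$\ell_\alpha(\theta,t)=L\gamma_\alpha(\theta)+\sum_{l=1}^{L-1}\lambda_{\alpha l}(t),\qquad\lambda_{\alpha l}\in\{0,\pm t_1,\dots,\pm t_d\},$$

with $\gamma_\alpha$ affine. If $\alpha$ is not inner, we use only the terms $0$ and $\sigma_kt_k$. If $\alpha$ is inner, we insert cancelling terms so that all of $\pm t_1,\dots,\pm t_d$ occur.

Let $\rho$ be the maximum of $\|t\|_\infty$ on the graph, and choose $R>0$ with $\rho-R<\inf\Phi/L$. For fixed $\theta$, consider the system in the variables $\xi=(t,(y_{\alpha l}))$ with the forms

$$\gamma_\alpha(\theta)+\lambda_{\alpha l}(t)+y_{\alpha l},\qquad\gamma_\alpha(\theta)-\sum_ly_{\alpha l},\qquad\pm t_k-R. \tag{5.2}$$

We call the forms of the last kind **walls**.

Each $y_{\alpha l}$ occurs in exactly two forms. The equilibrium conditions for these variables say that the $L$ forms belonging to $\alpha$ are equal, and hence equal to their mean $\ell_\alpha/L$. Equivalently,

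$$y_{\alpha l}=\frac1L\sum_{l'}\lambda_{\alpha l'}(t)-\lambda_{\alpha l}(t), \tag{5.3}$$

which is linear in $t$ and independent of $\theta$.

Assume (5.3). If $t\in\Gamma(\theta)$, then no wall is tight, and the forms of an active inner index are tight. They contain every $t_k$ with both signs, so we have an equilibrium.

Now let $t\notin\Gamma(\theta)$. Then no inner index is active, and $t\ne\nu(\theta)$. A tight wall $\sigma t_k-R$ satisfies $\sigma t_k>\rho$, and hence $\sigma(t_k-\nu_k(\theta))>0$. Together with (5.1), this shows that a variable $t_k\ne\nu_k(\theta)$ can occur in tight forms only with the sign of $t_k-\nu_k(\theta)$. At least one such variable does occur in a tight form, since either a wall is tight or all forms of an active index are tight. So (T) fails.

The equilibria are therefore exactly the points that satisfy (5.3) and $t\in\Gamma(\theta)$.

**3. From the system to a game.** Introduce a pair of players $a_i,b_i$ for each variable $\xi_i$. To each form assign the coalition that contains $a_i$ for each coefficient $+1$ and $b_i$ for each coefficient $-1$. Distinct forms in (5.2) give distinct coalitions. Let $f_\theta$ take the constant term of the form at this coalition, so that its excess at $x^\xi$ is the value of the form. Let $f_\theta:=-\Omega$ at all other coalitions, where $-\Omega$ lies below all constant terms for all $\theta$. Then

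$$s^{f_\theta}_{a_ib_i}(x^\xi)=\max\{F_i^+,W_i^+\},\qquad s^{f_\theta}_{b_ia_i}(x^\xi)=\max\{F_i^-,W_i^-\},$$

where $W_i^\pm:=-\Omega\pm\xi_i+\sum_{j\ne i}|\xi_j|$. Consequently, every point of $\Pi(f_\theta)$ satisfies

$$\xi_i\,(F_i^+(\xi)-F_i^-(\xi))\le0\qquad\text{for all }i, \tag{5.4}$$

and so does every equilibrium. We show that (5.4) confines $\xi$ to a bounded set that depends on neither $\Omega$ nor $\theta$.

Put $T:=\|t\|_\infty$, fix $\alpha$, and let $\eta:=-\sum_ly_{\alpha l}$. For the variable $y_{\alpha l}$, condition (5.4) reads

$$y_{\alpha l}\,(\lambda_{\alpha l}+y_{\alpha l}-\eta)\le0. \tag{5.5}$$

If $\eta>0$, then some $y_{\alpha l}\le-\eta/(L-1)$, and (5.5) gives $\eta\le T-\eta/(L-1)$. With the symmetric argument for $\eta<0$, we obtain $|\eta|\le(1-1/L)T$. Then (5.5) also gives $|y_{\alpha l}|\le2T$.

Suppose that $\sigma t_k=T>0$ for a sign $\sigma$, and let $G:=\max_{\alpha,\theta}|\gamma_\alpha(\theta)|$. If $\lambda_{\alpha l}$ is the term $-\sigma t_k$, then (5.5) yields $\lambda_{\alpha l}+y_{\alpha l}\le\max\{-T,\eta\}$. So every form containing $-\sigma t_k$, including the wall, is at most $G+(1-1/L)T$. The wall $\sigma t_k-R$ equals $T-R$. Condition (5.4) for $t_k$ now gives $T\le L(R+G)$, as required.

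Choose $\Omega$ so large that $W_i^\pm<F_i^\pm$ on this bounded set, for all $i$ and $\theta$. Then $\Pi(f_\theta)$ is the set of equilibria. Apply Lemma 3.3 with a constant $K$ independent of $\theta$. Let $v_\theta$ equal $f_\theta^K$ on proper coalitions, and zero at $\emptyset$ and at the grand coalition. This is an affine family. Numbering the $b$-players of $t_1,\dots,t_d$ first gives the assertion. ∎

When $\Theta$ is a point, the selection property reduces to non-emptiness.

**Corollary 5.1.** *A subset of $\mathbb R^d$ is a coordinate projection of a pre-kernel if, and only if, it is a non-empty finite union of polytopes given by inequalities with rational normal vectors. Every such set is linearly isomorphic to a pre-kernel.*

**Example 5.1.** Let $\Theta_0\subseteq\Theta$ be any finite union of polytopes. Put $\Gamma(\theta):=[0,1]$ on $\Theta_0$, and $\Gamma(\theta):=\{0\}$ elsewhere. This correspondence is admissible. Hence there is an affine family whose pre-kernel is single-valued precisely off $\Theta_0$. It fails to be lower hemi-continuous precisely on the boundary of $\Theta_0$ in $\Theta$. #

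## 6 Enlarging the Cone of Convex Games

Call a class $\mathcal H$ of games an **enlargement** if it contains all convex games and is closed under sums, positive multiples, renaming players and adding null players.

**Theorem 6.1.** *For every enlargement $\mathcal H$, exactly one of the following holds.*

1. *$\mathcal H$ is the class of convex games, and the pre-kernel is single-valued on $\mathcal H$.*
2. *For every game $v$ there is a superadditive game $v'\in\mathcal H$, on a larger player set, with*
$$\mathcal{P}r\mathcal K(v')=\mathcal{P}r\mathcal K(v)\times\{0\}.$$
*If $v$ runs through an affine family, then $v'$ can be chosen to do so as well. In particular, Theorem 5.1(b) holds within $\mathcal H$, for both the kernel and the pre-kernel.*

*Proof.* Suppose that $\mathcal H$ contains a non-convex game $u$, and let $v$ be a game on $N$. We may assume that $v(N)=0$. Otherwise subtract the additive game $v(N)|S|/|N|$, and add it back at the end.

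For each two-element set $\{i,j\}\subseteq N$, let $\chi_{ij}(S):=\mathbf 1_S(i)\mathbf 1_S(j)$. Then

$$-\chi_{ij}(S)=\max\{-\mathbf 1_S(i),\,-\mathbf 1_S(j)\}$$

is the maximum of two additive games. Take copies of $u$ on sets $U_{ij}$ that are disjoint from each other and from $N$. Lemma 3.2, followed by division by $\varepsilon$, gives games $V_{ij}\in\mathcal H$ on $N\cup U_{ij}$ such that $V_{ij}^N+\chi_{ij}$ is constant.

For $C>2\operatorname{osc}v$, the game $v+C\sum\chi_{ij}$ satisfies (2.1). Hence

$$V:=\Big(v+C\sum\chi_{ij}\Big)+C\sum V_{ij}$$

belongs to $\mathcal H$. Since the sets $U_{ij}$ are disjoint, the maximum defining $V^N$ splits into separate maxima. Thus $V^N-v$ is constant. Lemma 3.1 now provides $v':=V+c\in\mathcal H$. For an affine family, choose $C$ independently of the parameter.

The two alternatives exclude each other by Corollary 5.1. ∎

A game is **average-convex** (Iñarra and Usategui 1993) if

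$$\sum_{i\in S}\big(v(S)-v(S\setminus\{i\})\big)\le\sum_{i\in S}\big(v(T)-v(T\setminus\{i\})\big)\qquad\text{for all }S\subseteq T\subseteq N. \tag{6.1}$$

These inequalities are linear in $v$, they hold for convex games, and null players contribute zero to both sides. So the average-convex games form an enlargement. The following example shows that it contains a non-convex game, and that uniqueness already fails with four players.

**Example 6.1.** Let $N=\{1,2,3,4\}$ and $v(N)=6$. Give every three-person coalition the worth $3$. Give the edges $\{1,2\},\{2,3\},\{3,4\},\{1,4\}$ of a four-cycle the worth $2$, and all other coalitions the worth $0$.

All marginal contributions are non-negative, so (6.1) holds when $S$ is a singleton or a diagonal of the cycle. If $S$ is an edge, then the left side is $4$, while the right side is $4$ for $|T|=3$ and $6$ for $T=N$. If $|S|=3$ and $T=N$, the two sides are $5$ and $9$. Thus $v$ is average-convex. It is also superadditive. It is not convex, since

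$$v(\{1,2\})+v(\{2,3\})=4>3=v(\{2\})+v(\{1,2,3\}).$$

For $|t|\le\frac12$, let $x=(\frac32+t,\frac32-t,\frac32+t,\frac32-t)$. Every edge has excess $-1$, and every other proper coalition has excess at most $-1$. For any $i\ne j$, some edge contains $i$ but not $j$. All maximum surpluses therefore equal $-1$, and the kernel contains the whole segment. #

**Corollary 6.1.** *Up to appended zero coordinates, the pre-kernel of every TU game is the kernel and the pre-kernel of an average-convex game.*

## 7 Concluding Remarks

The theorem of Maschler, Peleg and Shapley has no extension to a larger convex cone of games that is closed under renaming and null players. Any one non-convex game already generates kernels of all polyhedral topological types, and the cone it generates together with the convex games reproduces all pre-kernels exactly. The known classes with a single-valued kernel are consistent with this. Three-person and almost-convex games are not closed under adding null players, and veto-rich games are not closed under sums.

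Two questions remain open. First, our constructions add players, so they do not identify the maximal convex cones with a single-valued pre-kernel on a fixed player set. Second, they use ties between excesses. It would be of interest to know which topological types occur throughout an open set of games.

## References

J. Arin and V. Feltkamp. The nucleolus and kernel of veto-rich transferable utility games. *International Journal of Game Theory*, 26:61–73, 1997.

D. A. Cohen, M. C. Cooper, P. G. Jeavons, and A. A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170:983–1016, 2006.

R. S. Datta. Universality of Nash equilibria. *Mathematics of Operations Research*, 28:424–432, 2003.

M. Davis and M. Maschler. The kernel of a cooperative game. *Naval Research Logistics Quarterly*, 12:223–259, 1965.

U. Faigle, W. Kern, and J. Kuipers. On the computation of the nucleolus of a cooperative game. *International Journal of Game Theory*, 30:79–98, 2001.

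J. Getán, J. Izquierdo, J. Montes, and C. Rafels. The bargaining set and the kernel of almost-convex games. Technical report, University of Barcelona, 2012.

G. Greco, E. Malizia, L. Palopoli, and F. Scarcello. On the complexity of core, kernel, and bargaining set. *Artificial Intelligence*, 175:1877–1910, 2011.

M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1:169–197, 1981.

E. Iñarra and J. M. Usategui. The Shapley value and average convex games. *International Journal of Game Theory*, 22:13–29, 1993.

E. Kohlberg. On the nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics*, 20:62–66, 1971.

A. Kopelowitz. Computation of the kernels of simple games and the nucleolus of n-person games. Research Memorandum 31, The Hebrew University of Jerusalem, 1967.

E. Lehrer, E. Solan, and Y. Viossat. Equilibrium payoffs of finite games. *Journal of Mathematical Economics*, 47:48–53, 2011.

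M. Maschler and B. Peleg. A characterization, existence proof and dimension bounds for the kernel of a game. *Pacific Journal of Mathematics*, 18:289–328, 1966.

M. Maschler, B. Peleg, and L. S. Shapley. The kernel and bargaining set for convex games. *International Journal of Game Theory*, 1:73–93, 1972.

H. I. Meinhardt. On the single-valuedness of the pre-kernel. arXiv:1510.03705, 2015.

H. I. Meinhardt. Polynomial-time algorithms for computing the nucleolus: An assessment. arXiv:2511.16517, 2025.

B. Peleg and P. Sudhölter. *Introduction to the Theory of Cooperative Games*. Springer, 2nd edition, 2007.

D. Schmeidler. The nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics*, 17:1163–1170, 1969.

R. E. Stearns. Convergent transfer schemes for N-person games. *Transactions of the American Mathematical Society*, 134:449–459, 1968.

G. Vigeral and Y. Viossat. Semi-algebraic sets and equilibria of binary games. *Operations Research Letters*, 44:19–24, 2016.
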